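# A short proof of the convergence rate for graph estimation based on multiscale functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Frobenius-norm rate stated by Pircalabelu and Claeskens (2022) for their multiscale functional group graphical lasso. The proof shows that the penalized estimator obeys the same perturbation inequality as an ordinary matrix inverse. It needs no second-order expansion of the log-determinant and no localization of the estimator. The result allows a wider range for the group penalty and covers both exact and estimated Karhunen-Loève scores. Examples show that the conditions left implicit in the original statement cannot be omitted.

*Keywords:* Graphical lasso, Convergence rate, Functional data, Matrix perturbation

## 1 Introduction

Brain imaging studies often record one curve per region, with the regions defined at several resolutions. For such data Pircalabelu and Claeskens (2022), henceforth PC, proposed the fGGL estimator, which fits a sparse concentration matrix at each coarseness scale. Their main theorem, Proposition 1, bounds its total Frobenius error.

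Their proof builds on that of Rothman et al. (2008) for the graphical lasso. There the log-determinant is expanded to second order, the Kronecker-product remainder is bounded, and the objective is shown to be larger on a small sphere around the true matrix than at its center. Later treatments localize in other ways. Loh and Wainwright (2015), Wainwright (2019, Chapter 11) and Rigollet and Hütter (2023) establish curvature inside a ball and treat its exterior separately, while Sun et al. (2017) construct an intermediate estimator inside the ball. Localization is needed because the usual eigenvalue bound on the Hessian deteriorates with the *square* of the norm of the estimator.

Our purpose is to remove both the expansion and the localization. We show that

$$
\|\hat\Theta-\Theta_0\|_F\le \delta\,\|\Theta_0\|_2\,\|\hat\Theta\|_2 \tag{1}
$$

for every sample, where $\delta$ is an explicit measure of noise and penalty. Since $\|\hat\Theta\|_2$ appears only to the *first* power, the triangle inequality turns (1) into an error bound. The only concentration result we import is a chi-square tail bound.

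Section 2 defines the estimator and Section 3 proves (1). Section 4 states the rate, Section 5 examines its conditions and Section 6 concludes. The probabilistic calculations are in the Supplementary Materials at the end.

## 2 Multiscale graph estimator

The number of scales $C$ is fixed. At scale $c$ one observes $n$ independent copies of jointly Gaussian functions $U_1^c,\dots,U_{M^c}^c\in L^2(\mathcal T)$, whose number and law may depend on $n$. Their Karhunen-Loève expansions are

$$
U_j^c-\mathrm E(U_j^c)=\sum_{l\ge1}\xi_{jl}^c\phi_{jl}^c,\qquad \mathrm{var}(\xi_{jl}^c)=\lambda_{jl}^c,\qquad \lambda_{j1}^c\ge\lambda_{j2}^c\ge\cdots\ge0 .
$$

The first $L$ scores of all functions form a vector $\xi^c\sim N(0,\Sigma_0^c)$ of length $p_c=M^cL$. The target is $\Theta_0^c=(\Sigma_0^c)^{-1}$. We treat two versions of the empirical covariance matrix.

- *Exact scores:* $S^c=n^{-1}\sum_i\xi_i^c(\xi_i^c)^\top$. The proof in PC applies to this version, since it imports a bound for independent Gaussian vectors.
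- *Estimated scores:* $S^c=n^{-1}\sum_i\hat\xi_i^c(\hat\xi_i^c)^\top$, where the curves are centered by their sample mean and projected on the empirical eigenfunctions $\hat\phi_{jl}^c$. PC define their procedure with this version.

The fGGL criterion, equation (5) in PC, is a sum of one term per scale. Hence $\hat\Theta^c$ minimizes, over symmetric positive definite matrices,

$$
\mathrm{trace}(S^c\Theta)-\log\det\Theta+P(\Theta),\qquad
P(\Theta)=\rho_{n1}\sum_{a\ne b}|\theta_{ab}|+\rho_{n2}\sum_{h=1}^{M^1}\|\Theta_{[h]}\|_F . \tag{2}
$$

Here $\Theta_{[h]}$ retains the off-diagonal entries whose two nodes both belong to the coarse region $h$. These groups are disjoint, because each fine region has one parent.

We write $\langle A,B\rangle=\mathrm{trace}(A^\top B)$ and use $\|\cdot\|_2$ for the spectral norm. The map $\mathrm{Soft}_\rho(x)=\mathrm{sgn}(x)\max(|x|-\rho,0)$ acts on matrices entrywise. The support $E_u^c=\{(a,b):\theta_{ab,0}^c\ne0\}$ has cardinality $s^c$. It contains the diagonal, since $\Theta_0^c$ is positive definite.

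Several ingredients of our argument have appeared before. The closest work is Soloff et al. (2020), who use first-order optimality and a self-bounding step to control the symmetrized Stein loss of a sign-constrained estimator. Up to scaling, that loss is the left side of (3) below, and they note its equivalence to the squared Frobenius error when both matrices have bounded spectra. Loh and Wainwright (2015) and Sun et al. (2017) work with the same quantity, and Lyu et al. (2026, Lemma D.1) obtain leave-one-out stability of the graphical lasso from its optimality conditions. Self-concordance gives a related global curvature bound (Nesterov, 2004, Section 4.1). The cancellation off the support is the usual lasso argument, and thresholded noise appears as a measure of error in Oymak and Hassibi (2016), among others. Our contribution is to obtain the rate directly from the elementary identity in (3), with no prior bound on the spectrum of the estimator.

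## 3 Obtaining the error bound

The argument in this section is deterministic. Fix a scale, drop the index $c$, and put

$$
\Delta=\hat\Theta-\Theta_0,\qquad R=\mathrm{Soft}_{\rho_{n1}}(\Sigma_0-S),\qquad
\delta=\|R\|_F+2\rho_{n1}\sqrt s+\rho_{n2}\sqrt{M^1}.
$$

**Step 1:** Since $\Sigma_0-\hat\Theta^{-1}=\Theta_0^{-1}\Delta\hat\Theta^{-1}$,

$$
\langle\Sigma_0-\hat\Theta^{-1},\Delta\rangle
=\|\Theta_0^{-1/2}\Delta\hat\Theta^{-1/2}\|_F^2
\ge\frac{\|\Delta\|_F^2}{\|\Theta_0\|_2\|\hat\Theta\|_2}. \tag{3}
$$

**Step 2:** As $\hat\Theta$ minimizes (2), the matrix $\hat\Theta^{-1}-S$ is a subgradient of the convex function $P$ at $\hat\Theta$. Thus $\langle S-\hat\Theta^{-1},\Delta\rangle\le P(\Theta_0)-P(\hat\Theta)$. Add $\langle\Sigma_0-S,\Delta\rangle$ to both sides. The entries of $\Sigma_0-S-R$ lie in $[-\rho_{n1},\rho_{n1}]$, so

$$
\begin{aligned}
\langle\Sigma_0-\hat\Theta^{-1},\Delta\rangle
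&\le\langle R,\Delta\rangle+\rho_{n1}\sum_{a,b}|\Delta_{ab}|+P(\Theta_0)-P(\hat\Theta)\\
&\le\langle R,\Delta\rangle+2\rho_{n1}\sum_{(a,b)\in E_u}|\Delta_{ab}|+\rho_{n2}\sum_{h=1}^{M^1}\|\Delta_{[h]}\|_F\\
&\le\delta\|\Delta\|_F .
\end{aligned} \tag{4}
$$

The second line uses $|\theta_{ab,0}|-|\hat\theta_{ab}|=-|\Delta_{ab}|$ off $E_u$, and the triangle inequality for the remaining terms of $P$. The third line is Cauchy-Schwarz.

**Step 3:** Together, (3) and (4) give (1). Substituting $\|\hat\Theta\|_2\le\|\Theta_0\|_2+\|\Delta\|_F$ in (1) yields

$$
\|\hat\Theta-\Theta_0\|_F\le2\|\Theta_0\|_2^2\,\delta\qquad\text{whenever }\|\Theta_0\|_2\,\delta\le\tfrac12 . \tag{5}
$$

It remains only to determine the order of $\delta$.

## 4 Theoretical properties of the estimator

**Regularity conditions.** Let $p=\max_cp_c\ge2$ and

$$
r_n=\max_c\sqrt{\frac{(M^cL+s^c)\log(M^cL)}{n}} .
$$

All constants below are independent of $n$, $c$ and $j$. We require that:

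(a) the eigenvalues of each $\Sigma_0^c$ lie in an interval $[\underline k,\bar k]\subset(0,\infty)$;

(b) all functions are truncated at the same level $L\ge1$;

(c) $r_n\to0$.

For estimated scores only, we also require that:

(d) $\sum_{l\ge1}\lambda_{jl}^c\le\tau<\infty$ and $\lambda_{jl}^c-\lambda_{j,l+1}^c\ge\gamma>0$ for $l\le L$, with signs chosen so that $\int_{\mathcal T}\hat\phi_{jl}^c\phi_{jl}^c\ge0$.

**Proposition 1** *Assume (a)–(c), and also (d) if the scores are estimated. There is a constant $A_0$, depending only on the constants in these conditions, such that if*

$$
A_0\sqrt{\frac{\log p}{n}}\le\rho_{n1}=O\Big(\sqrt{\frac{\log p}{n}}\Big)
\qquad\text{and}\qquad
0\le\rho_{n2}=O\Big(\frac{r_n}{\sqrt{M^1}}\Big),
$$

*then the minimizers of (2) satisfy*

$$
\sum_{c=1}^C\|\hat\Theta^c-\Theta_0^c\|_F=O_p(r_n).
$$

**Proposition 2** *Assume (a) and (b), and also (d) if the scores are estimated. For every scale $c$, every entry $(a,b)$ and every real $q\in[2,n]$,*

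$$
\big(\mathrm E|S_{ab}^c-\Sigma_{ab,0}^c|^q\big)^{1/q}\le K\sqrt{q/n},
$$

*where $K=8\bar k$ for exact scores and $K=8\tau(1+6\tau/\gamma)$ for estimated scores.*

Proposition 1 is the main theorem of PC, with their order $r_n/M^1$ for $\rho_{n2}$ relaxed to $r_n/\sqrt{M^1}$. Proposition 2 is a moment form of familiar concentration bounds; see Rothman et al. (2008, Lemma 1) and, for estimated scores, Qiao et al. (2019). We prove it to keep the argument self-contained.

The statement in PC lists only (a) and (b). Their proof takes the constant in $\rho_{n1}$ large, and it inherits (c) through inequality (16) of Rothman et al. (2008), which is derived under that condition. It does not address the estimation of the scores, which is where (d) enters. The next section shows that the statement is false if any of these three requirements is omitted.

## 5 Role of the regularity conditions

The examples below are not used in the proofs. They have $C=L=1$, so the group penalty vanishes and the optimality condition reads

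$$
\hat\Theta^{-1}=S+\rho_{n1}Z,\qquad Z_{aa}=0,\qquad |Z_{ab}|\le1, \tag{6}
$$

with $Z_{ab}=\mathrm{sgn}(\hat\theta_{ab})$ at nonzero off-diagonal entries. The first two examples use $U_j=\xi_j\phi$ for a fixed unit function $\phi$. They satisfy (d) and apply to both versions of $S$.

### 5.1 The sample size

Let $p=3^m\to\infty$, $n=p^2$ and $\rho_{n1}=A\sqrt{\log p/n}$ for any fixed $A>0$. Index the nodes by $\{0,1,2\}^m$ and set

$$
\Theta_0=2I+H,\qquad H_{ab}=p^{-1/2}\cos(2\pi a^\top b/3).
$$

The matrix $H$ is the real part of a unitary Fourier matrix, so the eigenvalues of $\Theta_0$ lie in $[1,3]$. All but at most $p^2/3+2p$ entries of $\Theta_0$ are off-diagonal and equal to $-1/(2\sqrt p)$.

Suppose $\|\Delta\|_F^2\le p/48$. Then at most $p^2/12$ of these negative entries have a nonnegative estimate. Hence at most $5p^2/12+2p$ entries of $Z$ differ from $-1$, and $\mathbf 1^\top Z\mathbf 1\le4p-p^2/6$. Since $\hat\Theta^{-1}$ is positive definite, (6) forces

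$$
\mathbf 1^\top S\mathbf 1>\rho_{n1}(p^2/6-4p).
$$

The left side has mean at most $p$ and the right side has order $p\sqrt{\log p}$, so this event has vanishing probability by Markov's inequality. Thus $\|\Delta\|_F^2>p/48$ with probability tending to one, although $r_n^2\le2\log p$.

### 5.2 The penalty constant

Let $\Sigma_0=I$ and $\rho_{n1}=\sqrt{\log p/n}$. Let $N$ count the pairs $a<b$ with $\sqrt n|S_{ab}|>\sqrt{\log p}+1$. By (6), $\|\hat\Theta^{-1}-I\|_F^2\ge N/n$.

For fixed $p$, the central limit theorem shows that $N$ converges in law to a binomial variable with $p(p-1)/2$ trials. Its success probability is $p^{-1/2+o(1)}$ as $p\to\infty$. If $p$ grows slowly enough with $n$, then $\Pr(N\ge p^{5/4})\to1$ and $r_n^2=2p\log p/n\to0$. The bound $\|\Delta\|_F=O_p(r_n)$ would give $\|\hat\Theta^{-1}-I\|_F=O_p(r_n)$ and so $N=O_p(p\log p)$, a contradiction.

### 5.3 The estimated scores

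Let $U_1=\xi_1\phi+\xi_2\psi$ and $U_2=\xi_3\phi$, with $\phi,\psi$ orthonormal. Give the scores unit variances, with $\mathrm{cov}(\xi_1,\xi_3)=1/2$ and the other covariances zero. Each of $\phi$, $-\phi$ and $\psi$ is a leading eigenfunction for $U_1$. These choices give three different targets satisfying (a) for the same law of the data, and no estimator converges to all of them. This explains the gap and the sign convention in (d).

For the trace bound, take two independent functions, each with one eigenvalue equal to $1$ and $n^2$ eigenvalues equal to $1/2$. The empirical covariance operator of $U_1$ has rank at most $n$ and trace of order $n^2$ in probability. Its largest eigenvalue therefore diverges. That eigenvalue is $S_{11}=(\hat\Theta^{-1})_{11}$, so $\hat\Theta$ is inconsistent although $r_n\to0$.

## 6 Discussion

The fGGL rate follows from one matrix identity, the first-order condition and an entrywise moment bound. Without a penalty, (1) is the classical inequality $\|S^{-1}-\Sigma_0^{-1}\|_F\le\|S-\Sigma_0\|_F\|\Sigma_0^{-1}\|_2\|S^{-1}\|_2$. The penalty replaces the noise by its soft-thresholded version, at a cost of $2\rho_{n1}\sqrt s+\rho_{n2}\sqrt{M^1}$. Taking $C=L=1$ and $\rho_{n2}=0$ gives the same short proof for the graphical lasso rate of Rothman et al. (2008).

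# Supplementary Materials

## 1 Proof of Proposition 1

*Proof.* Take $A_0=5K$, with $K$ from Proposition 2, and $q=3\log p$. By (c), $q\in[2,n]$ for large $n$, and $K\sqrt{q/n}\le\rho_{n1}/e$ by the choice of $A_0$. Since $\mathrm{Soft}_\rho(x)^2\le\rho^2|x/\rho|^q$, Proposition 2 gives

$$
\mathrm E\|R^c\|_F^2\le p^2\rho_{n1}^2e^{-q}\le\rho_{n1}^2=O(r_n^2).
$$

Next, $s^c\log p\le2nr_n^2$ at every scale. If $s^c\le p$, this follows from $p\log p\le nr_n^2$. Otherwise $p<s^c\le p_c^2$, and it follows from $\log p\le2\log p_c$. Hence $\rho_{n1}\sqrt{s^c}=O(r_n)$.

By assumption $\rho_{n2}\sqrt{M^1}=O(r_n)$, so $\delta^c=O_p(r_n)=o_p(1)$. As $\|\Theta_0^c\|_2\le1/\underline k$, inequality (5) applies at all $C$ scales with probability tending to one. On that event,

$$
\sum_{c=1}^C\|\hat\Theta^c-\Theta_0^c\|_F\le\frac2{\underline k^2}\sum_{c=1}^C\delta^c=O_p(r_n).\qquad\square
$$

## 2 Proof of Proposition 2

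*Proof.* Drop the index $c$ and write $\|Y\|_{L^q}=(\mathrm E|Y|^q)^{1/q}$.

*Exact scores.* For $V\sim\chi_\nu^2$ and $t>0$, Laurent and Massart (2000, Lemma 1) give

$$
\Pr\big(|V-\nu|\ge2\sqrt{\nu t}+2t\big)\le2e^{-t}.
$$

Let $\nu\in\{n-1,n\}$. Then $|V-\nu|$ is stochastically dominated by $2\sqrt{nT}+2T$, where $T-\log2$ is standard exponential. Since $\|T\|_{L^q}\le2q$ and $2\le q\le n$,

$$
\|V-n\|_{L^q}\le1+2\sqrt{2nq}+4q\le8\sqrt{nq}.
$$

A standard bivariate normal pair with correlation $\omega$ can be written as $\sqrt{(1+\omega)/2}\,u\pm\sqrt{(1-\omega)/2}\,v$, with $u,v$ independent standard normal. The error of its empirical covariance is therefore

$$
\frac{1+\omega}{2}\cdot\frac{V_1-n}{n}-\frac{1-\omega}{2}\cdot\frac{V_2-n}{n},
$$

where $V_1,V_2$ are $\chi_n^2$ variables, or $\chi_{n-1}^2$ variables if sample means are subtracted. In either case, the error $D_{jl,j'm}$ of the empirical covariance of any two exact scores $\xi_{jl}$ and $\xi_{j'm}$ satisfies

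$$
\|D_{jl,j'm}\|_{L^q}\le8\sqrt{\lambda_{jl}\lambda_{j'm}\,q/n}. \tag{7}
$$

For $l\le L$, $\lambda_{jl}$ is a diagonal entry of $\Sigma_0$ and is at most $\bar k$. This proves the claim for exact scores.

*Estimated scores.* Let $G_{jj'}$ be the cross-covariance function of $U_j$ and $U_{j'}$, and let $\hat G_{jj'}$ be its centered empirical version. Unmarked norms and inner products are now those of $L^2(\mathcal T)$ or $L^2(\mathcal T^2)$. Cauchy-Schwarz gives $\|G_{jj'}\|\le\tau$.

Put $\varepsilon_{jj'}=\|\hat G_{jj'}-G_{jj'}\|$. By Parseval's identity, $\varepsilon_{jj'}^2=\sum_{l,m\ge1}D_{jl,j'm}^2$. Minkowski's inequality in $L^{q/2}$ and (7) then give

$$
\|\varepsilon_{jj'}\|_{L^q}\le8\tau\sqrt{q/n}. \tag{8}
$$

We next recall the standard eigenfunction argument (Bosq, 2000, Lemma 4.3). View $G_{jj}$ and $\hat G_{jj}$ as integral operators and let $l\le L$. Weyl's inequality gives $|\hat\lambda_{jl}-\lambda_{jl}|\le\varepsilon_{jj}$. Using this, then the gap and then the sign convention in (d),

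$$
2\varepsilon_{jj}\ge\|(G_{jj}-\lambda_{jl}I)\hat\phi_{jl}\|
\ge\gamma\big(1-\langle\hat\phi_{jl},\phi_{jl}\rangle^2\big)^{1/2}
\ge\frac{\gamma}{\sqrt2}\|\hat\phi_{jl}-\phi_{jl}\| .
$$

Finally, $S_{jl,j'm}=\langle\hat G_{jj'},\hat\phi_{jl}\otimes\hat\phi_{j'm}\rangle$, and the corresponding entry of $\Sigma_0$ is the same expression without hats. Replacing the three estimated factors one at a time gives

$$
|(S-\Sigma_0)_{jl,j'm}|
\le\varepsilon_{jj'}+\tau\big(\|\hat\phi_{jl}-\phi_{jl}\|+\|\hat\phi_{j'm}-\phi_{j'm}\|\big)
\le\varepsilon_{jj'}+\frac{3\tau}{\gamma}(\varepsilon_{jj}+\varepsilon_{j'j'}).
$$

Taking $L^q$ norms and applying (8) completes the proof. $\square$
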